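\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf A convexity proof of the risk bound for horseshoe transfer learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When source and target mean vectors differ in only $q$ of their $p$ coordinates, a horseshoe prior on the difference lets the target analysis borrow from the source. Abba, Williams and Reich stated a risk bound for the resulting estimator with global scale $\tau=(q/p)^\alpha$, $\alpha\ge1$. We give a short, self-contained analysis of this risk. Elementary bounds on one integral and the convexity of its logarithm show that the posterior mean behaves like hard thresholding, and the triangle inequality then gives the risk to first order. For $\alpha=1$ this proves their theorem exactly as stated, including the leading constant $1$. For $\alpha>1$ the stated bound is false, and the same argument proves it with the best possible constant, $2\alpha$.
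\end{abstract}

\section{Introduction}\label{s:intro}

A small study can often be strengthened by a larger one on a related population. {\em Transfer learning} (TL) is the name for methods that do this, and the normal-means problem is the simplest setting in which their benefit can be calculated. For this problem, a two-stage estimator is proposed in \cite{abba}. The source mean is estimated by the source average, and the difference between the two means is estimated under a horseshoe (HS) prior \citep{carvalho}. The main result, their Theorem 2, bounds the quadratic risk when the difference has $q=o(p)$ nonzero entries, all above a recovery threshold, and the global scale is $\tau=(q/p)^\alpha$.

The present paper gives an elementary proof of that theorem, with one necessary qualification. The text preceding the theorem speaks of a suitable choice of $\alpha\ge1$, whereas the formal assumption admits every $\alpha\ge1$. We prove both of its inequalities, unchanged, for $\alpha=1$. We also show that this is the only suitable choice: for $\alpha>1$ the leading constant must be raised from $1$ to $2\alpha$, and we prove the inequalities with that constant.

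The original argument uses Stein's identity, a formula for the derivative of the posterior mean, and two theorems of \cite{pas14}, namely an upper bound on the risk and a lower bound on the posterior variance. The first of these carries the main difficulty. It is quoted with leading constant $1$, but the constant obtained in \cite{pas14} is $4\alpha$, and no bound over all sparse vectors can have a constant below $2$ \citep{donoho}. The constant $1$ therefore needs an argument that uses the signal strength. Our proof uses none of the four ingredients. Its main step is to regard the shrinkage weight as the slope of a convex function and to compare that slope with a single chord.

The risk of the HS estimator has been studied extensively outside TL. Its resemblance to thresholding at $\sqrt{2\log(1/\tau)}$ is described in \cite{pas14}. From that paper we also take the separate treatment of zero and nonzero means, the order of the bound at zero, and the use of signals below the threshold for lower bounds. The worst-case constant $2$ for $\alpha=1$ is established in \cite{ghosh} for a class of priors. Expansions of the integrals defining the estimator are developed in \cite{pas17}. Higher-order worst-case risks are derived in \cite{han}, where exponents $\alpha\ne1$ are shown to lose first-order minimaxity.

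Risks under a lower bound on the signals are studied in \cite{ndaoud} for estimation and in \cite{abraham} for multiple testing. The factor $1/2$ at the recovery threshold, which is responsible for the constant $1$ here, appears in the latter. The result closest to ours is Theorem 3.1(ii) of \cite{wakayama}, where the loss from overshrinking a signal has essentially the form \eqref{eq:rho} below. That theorem places a hyperprior on $\tau$ and requires $q/p$ to be polynomially small, so it does not cover the present statement. We claim no novelty for this form of the loss, nor for the classical link between posterior means and cumulant generating functions \citep[e.g.,][]{efron}. Our contribution is the short derivation and the correction it yields.

Section \ref{s:model} defines the estimator, Section \ref{s:theory} states the results, and Section \ref{s:discussion} comments on the argument. Appendix A.1 contains the complete proof. Appendix A.2 is a supplement on which the theorem does not depend.

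\section{Statistical model}\label{s:model}

We work in the model of \cite{abba}. The source and target averages are independent, with
\[
\overline{\bY}_k\sim\mbox{Normal}\big(\bbeta_k^o,(\sigma^2/n_k)\bI_p\big),\qquad k=1,2,
\]
and $\sigma$ is known. Put $\bdelta^o:=\bbeta_2^o-\bbeta_1^o$, $\bZ:=\overline{\bY}_2-\overline{\bY}_1$ and $\sigma_n^2:=\sigma^2(1/n_1+1/n_2)$. The estimator is $\hat{\bbeta}_2:=\overline{\bY}_1+\hat{\bdelta}$, where $\hat\delta_j$ is the posterior mean of $\delta_j$ in the hierarchy
\[
Z_j\mid\delta_j\sim\mbox{Normal}(\delta_j,\sigma_n^2),\qquad
\delta_j\mid\lambda_j\sim\mbox{Normal}(0,\lambda_j^2\tau^2\sigma_n^2),\qquad
\lambda_j\sim\mbox{Cauchy}_+(0,1),
\]
for a given $\tau\in(0,1)$.

It is convenient to use the variable $v:=\lambda_j\tau/\sqrt{1+\lambda_j^2\tau^2}\in(0,1)$, for which $\EX[\delta_j\mid Z_j,v]=v^2Z_j$. Its prior density is proportional to $(1-v^2)^{-1/2}/\{\tau^2+(1-\tau^2)v^2\}$, and its likelihood at $Z_j=\sigma_nx$ is proportional to $(1-v^2)^{1/2}e^{x^2v^2/2}$. Define
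\begin{equation}\label{eq:M}
M(s):=\int_0^1\frac{e^{sv^2}}{\tau^2+(1-\tau^2)v^2}\,dv,\qquad
w(x):=\frac{M'(x^2/2)}{M(x^2/2)},\qquad h(x):=x\,w(x).
\end{equation}
Then $w(x)\in(0,1)$ is the posterior mean of $v^2$, and $\hat\delta_j=\sigma_nh(Z_j/\sigma_n)$. The second derivative of $\log M$ is the posterior variance of $v^2$, so $\log M$ is convex.

\section{Theoretical properties}\label{s:theory}

This section reduces the risk $R:=\EX\|\hat{\bbeta}_2-\bbeta_2^o\|^2$ to a scalar problem and states the solution. The two lemmas and the theorem are proved in Appendix A.1.

For a standard normal variable $\eps$, let
\[
r(\theta):=\EX\big[\{h(\theta+\eps)-\theta\}^2\big],\qquad
c(\theta):=\EX\big[\eps\{h(\theta+\eps)-\theta\}\big].
\]
Write $\theta_j:=\delta_j^o/\sigma_n$ and $\eps_j:=Z_j/\sigma_n-\theta_j$. The variable $\eps_j$ is standard normal, and joint normality gives $\EX[\overline Y_{1j}-\beta_{1j}^o\mid\eps_j]=-\sigma^2\eps_j/(n_1\sigma_n)$. Expanding the square as in \cite{abba}, we get
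\begin{equation}\label{eq:decomp}
R=\frac{p}{n_1}\sigma^2+\sigma_n^2\sum_{j=1}^pr(\theta_j)-\frac{2\sigma^2}{n_1}\sum_{j=1}^pc(\theta_j).
\end{equation}

Set $\ell:=\log(1/\tau)$ and $t:=\sqrt{2\ell}$, and take $\tau$ small enough that $t\ge2$. The first lemma says that $h$ stays bounded on $[-t,t]$ and follows the identity shortly beyond it.

\begin{lemma}\label{l:threshold}
The posterior mean satisfies
\begin{align}
h(x)^2\le x\,h(x)&\le2\tau e^{x^2/2}&&\text{for all }x,\label{eq:below}\\
|x-h(x)|&\le\frac{2\log(6x^2)}{|x|-t}&&\text{for }|x|>t.\label{eq:above}
\end{align}
\end{lemma}

A signal therefore incurs a large loss essentially only when its observation falls in $[-t,t]$. The second lemma makes this precise in terms of
\begin{equation}\label{eq:rho}
\rho(\theta):=\min(\theta^2,t^2)\,\PR(|\theta+\eps|\le t).
\end{equation}

\begin{lemma}\label{l:scalar}
As $\tau\to0$, we have $0\le r(0)\le c(0)=O(\tau t)$, and $r(\theta)=\rho(\theta)+o(t^2)$ uniformly in $\theta\in\mathbb R$.
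\end{lemma}

Let $q:=\|\bdelta^o\|_0\ge1$ and $L:=\log(p/q)$, and let $p\to\infty$ with $n_2$ fixed. The assumptions are those of \cite{abba}, with the same labels:
\begin{itemize}
\item[(A1)] $p=o(n_1)$.
\item[(A2)] $q=o(p)$.
\item[(A3)] $\tau=(q/p)^\alpha$ for a fixed $\alpha\ge1$.
\item[(A4)] $|\delta_j^o|\ge\sqrt{2\sigma_n^2L}$ whenever $\delta_j^o\ne0$.
\end{itemize}

\begin{theorem}\label{t:main}
Let $K_1:=1$, and let $K_\alpha:=2\alpha$ for $\alpha>1$. If (A2), (A3) and (A4) hold, then
\begin{equation}\label{eq:main}
R\le\frac{p}{n_1}\sigma^2+\Big[K_\alpha\sigma_n^2\,q\log(p/q)-\frac{\sigma^2}{n_1}\big\{q+(p-q)\tau\sqrt{\log(1/\tau)}\big\}\Big]\{1+o(1)\}.
\end{equation}
If (A1) holds as well, then
\begin{equation}\label{eq:main2}
R\le K_\alpha\sigma_n^2\,q\log(p/q)\{1+o(1)\}.
\end{equation}
The constant $K_\alpha$ cannot be lowered in either inequality. More precisely, under (A2) and (A3) alone, and uniformly in the true means,
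\begin{equation}\label{eq:exact}
R=\frac{p}{n_1}\sigma^2+\sigma_n^2\sum_{j:\,\theta_j\ne0}\rho(\theta_j)+o(\sigma_n^2qL).
\end{equation}
\end{theorem}

For $\alpha=1$, inequalities \eqref{eq:main} and \eqref{eq:main2} are exactly the two conclusions of Theorem 2 in \cite{abba}. In this case (A4) places every signal at or above $t$. A signal is then missed with probability at most $1/2$, and a miss costs about $t^2=2L$ in standardized units.

For $\alpha>1$, (A4) admits signals well below $t$, which are missed with probability tending to one. For example, take $\alpha=2$, $n_1=p^2$, $n_2=1$ and $q=\lceil\sqrt p\,\rceil$, and let every nonzero $\theta_j$ equal $\sqrt{3L}$. All four assumptions hold, but $t=\sqrt{4L}$ and \eqref{eq:exact} gives $R=3\sigma_n^2qL\{1+o(1)\}$. In general, \eqref{eq:exact} identifies every instance in which the original bound is true. For any $\alpha\ge1$, inequality \eqref{eq:main} holds with $1$ in place of $K_\alpha$ along a sequence of true means if and only if $\limsup\sum_j\rho(\theta_j)/(qL)\le1$.

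\section{Discussion}\label{s:discussion}

The proof is short because it never needs an accurate value of $M$. In the chord inequality, an error by a factor polynomial in $x$ enters \eqref{eq:above} only through its logarithm. Crude bounds therefore confine the transition of $h$ to an interval of length $o(1)$ next to $t$. This is the precision that the constant $1$ calls for, since moving the threshold by a fixed amount would change the probability $1/2$ of a miss.

Two other known facts come with the argument. Since $\rho\le t^2$, Lemma \ref{l:scalar} with $\tau=q/p$ gives $\EX\|\hat{\bdelta}-\bdelta^o\|^2\le2\sigma_n^2qL\{1+o(1)\}$ without (A4), which is the HS case of the sharp bound of \cite{ghosh}. Also, the convexity of $\log M$ makes $w$ nondecreasing in $|x|$, so $h$ is strictly increasing and
\begin{equation}\label{eq:positive}
c(\theta)=\EX\big[\eps\{h(\theta+\eps)-h(\theta)\}\big]>0.
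\end{equation}
By \eqref{eq:decomp}, the two stages together have a smaller risk than their separate risks added up, as \cite{abba} observed. This gain is of lower order than $\sigma_n^2qL$, which is why Theorem \ref{t:main} needs no estimate of it from below.

\begin{thebibliography}{99}

\bibitem[Abba et~al.(2024)]{abba}
Abba, M. A., Williams, J. P. and Reich, B. J. (2024), `A Bayesian shrinkage estimator for transfer learning', arXiv:2403.17321.

\bibitem[Abraham et~al.(2021)]{abraham}
Abraham, K., Castillo, I. and Roquain, E. (2021), `Sharp multiple testing boundary for sparse sequences', arXiv:2109.13601.

\bibitem[Carvalho et~al.(2009)]{carvalho}
Carvalho, C. M., Polson, N. G. and Scott, J. G. (2009), `Handling sparsity via the horseshoe', in {\em Artificial Intelligence and Statistics}, PMLR, 73--80.

\bibitem[Donoho et~al.(1992)]{donoho}
Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992), `Maximum entropy and the nearly black object', {\em Journal of the Royal Statistical Society, Series B} {\bf 54}, 41--81.

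\bibitem[Efron(2011)]{efron}
Efron, B. (2011), `Tweedie's formula and selection bias', {\em Journal of the American Statistical Association} {\bf 106}, 1602--1614.

\bibitem[Ghosh and Chakrabarti(2017)]{ghosh}
Ghosh, P. and Chakrabarti, A. (2017), `Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems', {\em Bayesian Analysis} {\bf 12}, 1133--1161. See also arXiv:1510.01307.

\bibitem[Han(2026)]{han}
Han, D. (2026), `Higher-order risk comparisons of oracle-calibrated global--local priors', arXiv:2610.24352.

\bibitem[Ndaoud(2018)]{ndaoud}
Ndaoud, M. (2018), `Interplay of minimax estimation and minimax support recovery under sparsity', arXiv:1810.05478.

\bibitem[van~der Pas et~al.(2014)]{pas14}
van der Pas, S. L., Kleijn, B. J. K. and van der Vaart, A. W. (2014), `The horseshoe estimator: Posterior concentration around nearly black vectors', {\em Electronic Journal of Statistics} {\bf 8}, 2585--2618.

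\bibitem[van~der Pas et~al.(2017)]{pas17}
van der Pas, S., Szab\'o, B. and van der Vaart, A. (2017), `Adaptive posterior contraction rates for the horseshoe', {\em Electronic Journal of Statistics} {\bf 11}, 3196--3225.

\bibitem[Wakayama(2026)]{wakayama}
Wakayama, T. (2026), `Oracle risk and inference on the error variance under adaptive Bayesian shrinkage', arXiv:2612.38493.

\end{thebibliography}

\section*{Appendix A.1: Proofs}

\begin{proof}[Proof of Lemma \ref{l:threshold}]
Since $h$ is odd, we may take $x>0$. Put $s:=x^2/2$. Direct integration gives $\tau M(0)=\arccos(\tau)/\sqrt{1-\tau^2}\in[1,\pi/2]$. The denominator of the integrand in \eqref{eq:M} lies between $v^2$ and $1$, so
\begin{equation}\label{eq:Mbounds}
M'(s)\le\int_0^1e^{sv}\,dv=\frac{e^s-1}{s},\qquad
M(s)\ge\int_0^1ve^{sv^2}\,dv=\frac{e^s-1}{2s}.
\end{equation}
Because $0<w<1$ and $M(s)\ge M(0)\ge1/\tau$, we have $h(x)^2\le xh(x)=2sM'(s)/M(s)\le2\tau e^s$. This is \eqref{eq:below}.

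Now let $x>t$, so that $s>\ell\ge2$. By \eqref{eq:Mbounds}, $M(s)\ge e^s/(4s)$ and $M(\ell)\le M(0)+\int_0^\ell e^y\,dy\le3e^\ell$. The slope of the convex function $\log M$ at $s$ is at least the slope of its chord over $[\ell,s]$, so
\[
w(x)\ge\frac{\log M(s)-\log M(\ell)}{s-\ell}\ge1-\frac{\log(12s)}{s-\ell}.
\]
Since $x-h(x)=x\{1-w(x)\}$, $12s=6x^2$ and $s-\ell\ge x(x-t)/2$, this proves \eqref{eq:above}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:scalar}]
Let $\phi$ be the standard normal density, and note that $\phi(t)=\tau\phi(0)$. Using \eqref{eq:below}, and $xh(x)\le x^2$ outside $[-t,t]$,
\[
r(0)\le c(0)\le4\tau t\phi(0)+2\int_t^\infty x^2\phi(x)\,dx
\le4\tau t\phi(0)+2(t+1/t)\phi(t)=O(\tau t).
\]

For general $\theta$, put $X:=\theta+\eps$, $m:=\min(|\theta|,t)$ and $\eta:=t^{-1/2}$. The right side of \eqref{eq:above} decreases in $|x|>t$, because $\log(6x^2)/|x|$ and $|x|/(|x|-t)$ both do. Let $b=O(\sqrt t\log t)$ be its value at $|x|=t+\eta$. There are three cases.
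\begin{itemize}
\item If $|X|\le t$, then $|h(X)|\le\sqrt2$ by \eqref{eq:below}, and $0\le|\theta|-m\le|\eps|$.
\item If $t<|X|\le t+\eta$, then $|h(X)-X|\le|X|\le2t$.
\item If $|X|>t+\eta$, then $|h(X)-X|\le b$.
\end{itemize}
In every case,
\[
\Big|\,|h(X)-\theta|-m\ind\{|X|\le t\}\Big|\le|\eps|+\sqrt2+b+2t\,\ind\{t<|X|\le t+\eta\}.
\]
The last event has probability at most $2\eta\phi(0)\le\eta$. The right side thus has $L^2$ norm at most $1+\sqrt2+b+2t^{3/4}=o(t)$, whatever the value of $\theta$. By the triangle inequality in $L^2$, $\sqrt{r(\theta)}=\sqrt{\rho(\theta)}+o(t)$ uniformly in $\theta$. Squaring and using $\rho\le t^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
By (A2) and (A3), $t^2=2\alpha L\to\infty$ and $p\tau\le q$. Apply Lemma \ref{l:scalar} in \eqref{eq:decomp}, noting that $\sigma^2/n_1\le\sigma_n^2$. The zero coordinates contribute $O(p\tau t)=O(qt)$ to each sum. Each of the $q$ other coordinates has $r(\theta_j)=\rho(\theta_j)+o(t^2)$ and, by the Cauchy--Schwarz inequality, $|c(\theta_j)|\le\sqrt{r(\theta_j)}=O(t)$. This proves \eqref{eq:exact}.

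We always have $\rho(\theta_j)\le t^2=2\alpha L$. If $\alpha=1$ and $\theta_j\ne0$, then (A4) gives $|\theta_j|\ge t$, so $\PR(|\theta_j+\eps|\le t)\le1/2$ and $\rho(\theta_j)\le L$. Hence
\begin{equation}\label{eq:leading}
R\le\frac{p}{n_1}\sigma^2+K_\alpha\sigma_n^2qL\{1+o(1)\}.
\end{equation}
The term subtracted inside the bracket in \eqref{eq:main} satisfies
\begin{equation}\label{eq:B}
0\le B:=\frac{\sigma^2}{n_1}\big\{q+(p-q)\tau\sqrt\ell\big\}\le\sigma_n^2q\big(1+\sqrt{\alpha L}\big)=o(\sigma_n^2qL).
\end{equation}
The bracket therefore equals $K_\alpha\sigma_n^2qL\{1+o(1)\}$, and \eqref{eq:leading} is equivalent to \eqref{eq:main}. Under (A1), $p\sigma^2/n_1\le(n_2p/n_1)\sigma_n^2=o(\sigma_n^2)$, which gives \eqref{eq:main2}.

For sharpness, let every nonzero $\theta_j$ equal $t+1/t$ if $\alpha=1$, and $t-\sqrt t$ if $\alpha>1$. For large $p$ these choices satisfy (A4) with strict inequality. The probability in \eqref{eq:rho} tends to $1/2$ in the first case and to $1$ in the second. Thus $\rho(\theta_j)=K_\alpha L\{1+o(1)\}$, and by \eqref{eq:exact} equality holds in \eqref{eq:leading}.
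\end{proof}

\section*{Appendix A.2: Size of the cross term}

In \cite{abba}, the quantity $B$ of \eqref{eq:B} arises as an estimate of the cross term in \eqref{eq:decomp}. Their theorem does not assert this estimate separately, but it too can be recovered. We show that under (A2), with $\tau=q/p$,
\begin{equation}\label{eq:gain}
R\le\frac{p}{n_1}\sigma^2+\EX\|\hat{\bdelta}-\bdelta^o\|^2-B\qquad\text{for all large }p.
\end{equation}

For $0<s\le\ell$, the value of $M(0)$ and \eqref{eq:Mbounds} give
\[
M(s)\le\frac{\pi}{2\tau}+\int_0^\ell\frac{e^y-1}{y}\,dy=\frac{\pi/2+o(1)}{\tau}.
\]
For $v\ge1/2$ the denominator of the integrand in \eqref{eq:M} is at most $(1+4\tau^2)v^2$, so
\[
M'(s)\ge\frac1{1+4\tau^2}\int_{1/2}^1ve^{sv^2}\,dv=\frac{e^s-e^{s/4}}{2s(1+4\tau^2)}.
\]
Since $xh(x)=2sM'(s)/M(s)\ge0$ with $s=x^2/2$, it follows that
\[
c(0)\ge\{1+o(1)\}\frac{2\tau\phi(0)}{\pi}\int_{-t}^t\big(1-e^{-3x^2/8}\big)\,dx=\{4\pi^{-3/2}+o(1)\}\tau\sqrt\ell.
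\]
By \eqref{eq:positive}, $2\sum_jc(\theta_j)\ge2(p-q)c(0)\ge\{8\pi^{-3/2}+o(1)\}q\sqrt\ell$, while $n_1B/\sigma^2=\{1+o(1)\}q\sqrt\ell$. As $8\pi^{-3/2}>1$, identity \eqref{eq:decomp} yields \eqref{eq:gain}.

\end{document}
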